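# EXACT SMOOTHNESS CONDITIONS FOR TWO–STEP STEFFENSEN–TYPE METHODS FOR GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how smooth $f$ must be for two–step Steffensen–type methods to converge fast to a solution of $0\in f(x)+G(x)$ at which $(f+G)^{-1}$ has the Aubin property. Convergence means existence of iterates, with bounds uniform in the starting point. In Banach spaces, for bounded divided differences, the order is at least $1+2p$ for all such $G$ and all calm nodes if and only if the divided differences oscillate by $O(r^p)$ within distance $r$ of the solution. This raises Hilout's order $1+p$ and removes his smallness condition. In $\mathbb R^n$ we consider Lipschitz $f$, componentwise differences with separated nodes, and four classes of maps $G$, one of which covers variational inequalities on semialgebraic convex sets. Convergence is superlinear for all these data if and only if every blow–up of $f$ at the solution is linear. Directional derivatives need not exist. The second result fails for general $G$ with closed graph.

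**AMS Subject Classification:** 47H04, 49J53, 65K10

**Key Words:** Steffensen's method, generalized equation, Aubin continuity, divided difference, order of convergence

## 1. Introduction

Systems of equations and inequalities, optimality conditions and variational inequalities are instances of the inclusion
$$0\in f(x)+G(x).\tag{1}$$
Here $X,Y$ are Banach spaces, $f:X\to Y$ is continuous and $G:X\rightrightarrows Y$ has closed graph. Extending a method of Amat and Busquier [1], Hilout [13] approximates a solution $x^*$ by
$$\begin{cases}A_k=[g_1(x_k),g_2(x_k);f],\\ 0\in f(x_k)+A_k(y_k-x_k)+G(y_k),\\ 0\in f(y_k)+A_k(x_{k+1}-y_k)+G(x_{k+1}).\end{cases}\tag{2}$$
We call $g_1,g_2$ the *nodes*. Theorem 6 of [13] gives a sequence of order $1+p$ under four assumptions near $x^*$:

($\mathcal H0$) $g_1,g_2$ are contractions fixing $x^*$.

($\mathcal H1$) The divided differences are Hölder continuous with exponent $p$.

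($\mathcal H2$) $(f+G)^{-1}$ is $M$–pseudo–Lipschitz around $(0,x^*)$.

($\mathcal H3$) The divided differences are bounded by a number $\kappa$ with $M\kappa<1$.

The last assumption excludes ordinary equations, since $G\equiv\{0\}$ forces $M\kappa\ge1$.

Argyros and Hilout [3] refined the error bounds and the radius under Hölder–type conditions. For smooth equations, the gain in order from a second step with a frozen operator is classical [16]; see [1, 2] for divided differences. Under the Aubin property, Dontchev [9] treats Newton's method, and Roubal and Valdman [15] reach order three using second derivatives. For nonsmooth $f$, the Newton–type theorems of [7, 8] use generalized derivatives and assume that each of their linearizations at $x^*$ is regular. The secant methods of [14] treat scalar semismooth equations and two composite classes.

In this paper we look for conditions on $f$ that are both necessary and sufficient. Theorem 9 removes the inequality $M\kappa<1$, weakens ($\mathcal H0$) and ($\mathcal H1$), gives order $1+2p$ for $p>0$, and proves the converse. The sufficiency part combines the ideas of [9] and [16].

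The converse shows that strict differentiability is unavoidable if all nodes are admitted. Theorem 10 passes this barrier in $\mathbb R^n$, for structured $G$, by keeping the nodes apart. The difficulty is that $f$ need not be a small Lipschitz perturbation of a linear map, so the usual perturbation theorem does not make the inclusions in (2) solvable. To our knowledge, both characterizations are new.

Several ingredients have precedents. Differences with a suitable step filter out small oscillations in [6]. Our flatness condition is a one–point relative of Zygmund's smoothness [19]. Passing openness to blow–ups is used in [5, 12], and degree arguments for variational inequalities are developed in [11].

Section 2 contains definitions and auxiliary results. Section 3 contains the two theorems, their proofs, examples of sharpness and an application.

## 2. Preliminaries

We write $\mathbb B_r$ for the closed ball of radius $r$ about $x^*$, and $e_k=\|x_k-x^*\|$. The norm of $\mathbb R^n$ is Euclidean, and $\mathbf 1=(1,\dots,1)$.

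**Definition 1.** A map $\Lambda:Y\rightrightarrows X$ with $x^*\in\Lambda(0)$ is *$M$–pseudo–Lipschitz* around $(0,x^*)$, or has the Aubin property, if
$$\operatorname{dist}(x,\Lambda(v'))\le M\|v-v'\|$$
for all $v,v'$ near $0$ and all $x\in\Lambda(v)$ near $x^*$.

**Definition 2.** A *divided difference* is an operator $[u,v;f]\in\mathcal L(X,Y)$ with $[u,v;f](v-u)=f(v)-f(u)$. In $\mathbb R^n$, if $u_j\neq v_j$ for all $j$, the *componentwise* divided difference has $j$th column
$$\frac{f(v_1,\dots,v_j,u_{j+1},\dots,u_n)-f(v_1,\dots,v_{j-1},u_j,\dots,u_n)}{v_j-u_j}.\tag{3}$$

**Definition 3.** Method (2) is *superlinear* if there are $\delta>0$ and a function $\gamma$ with $\gamma(0+)=0$ such that every $x_0\in\mathbb B_\delta$ starts a sequence that satisfies (2), tends to $x^*$ and obeys $e_{k+1}\le\gamma(e_k)e_k$. It *has order* $q>1$ if one can take $\gamma(r)=Cr^{q-1}$. The iteration stops if $x_k=x^*$.

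**Definition 4.** The nodes are *calm* if $\|g_i(x)-x^*\|\le\alpha_i\|x-x^*\|$ near $x^*$ for some $\alpha_1,\alpha_2\geq0$. Calm nodes in $\mathbb R^n$ are *separated*, with constant $\alpha\ge\max\{1,\alpha_1,\alpha_2\}$, if near $x^*$ every coordinate of $g_2(x)-g_1(x)$ has absolute value at least $\|x-x^*\|/\alpha$.

For $A\in\mathcal L(X,Y)$ put
$$L_A(x)=f(x^*)+A(x-x^*)+G(x),\qquad R_A(x)=f(x)-f(x^*)-A(x-x^*).$$
Each inclusion in (2) has the form $0\in f(z)+A(x-z)+G(x)$. This is equivalent to each of
$$-R_A(z)\in L_A(x),\qquad R_A(x)-R_A(z)\in(f+G)(x).\tag{4}$$

**Lemma 5.** (Lyusternik–Graves and Robinson–Ursescu, see [10, Chapter 5]) *Let $F:X\rightrightarrows Y$ have closed graph, with $0\in F(x^*)$.*

(a) *Suppose $F^{-1}$ is $M$–pseudo–Lipschitz around $(0,x^*)$, $h$ is $\mu$–Lipschitz near $x^*$, $h(x^*)=0$ and $M\mu<1$. Then $(F+h)^{-1}$ is pseudo–Lipschitz there with every modulus greater than $M/(1-M\mu)$.*

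(b) *If the graph of $F$ is convex and $0$ is interior to its range, then $F^{-1}$ is pseudo–Lipschitz around $(0,x^*)$.*

**Lemma 6.** *Let $L_B^{-1}$ be $M$–pseudo–Lipschitz around $(0,x^*)$ and let $M'>M$. There is $\varepsilon>0$ such that, for $\|A-B\|\le\varepsilon$ and $\|v\|\le\varepsilon$, some $x\in L_A^{-1}(v)$ satisfies $\|x-x^*\|\le M'\|v\|$.*

*Proof.* We use the standard Lyusternik iteration. Fix $M_1\in(M,M')$. Put $z_0=x^*$, $v_{-1}=0$ and $v_i=v-(A-B)(z_i-x^*)$. Choose successively $z_{i+1}\in L_B^{-1}(v_i)$ with
$$\|z_{i+1}-z_i\|\le M_1\|v_i-v_{i-1}\|\le M_1(M_1\varepsilon)^i\|v\|.$$
For small $\varepsilon$ we have $\|z_i-x^*\|\le M'\|v\|$ and $\|v_i\|\le2\|v\|$, so Definition 1 applies at every stage. The limit $x$ satisfies $v-(A-B)(x-x^*)\in L_B(x)$, because the graph is closed. □

**Lemma 7.** *Let $a_j\ne0$ and $b_j$ be vectors in two normed spaces, with $\|a_{j+1}\|\le\|a_j\|/4$ and $\|b_j\|\le\lambda\|a_j\|$. There is a $2\lambda$–Lipschitz map $S$ with $S(0)=0$ and $S(a_j)=b_j$, whose values lie on the segments $[0,b_j]$.*

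*Proof.* Take $S(x)=\sum_j(1-2\|x-a_j\|/\|a_j\|)_+\,b_j$. Each term is $2\lambda$–Lipschitz and supported in the ball of radius $\rho_j=\|a_j\|/2$ about $a_j$. For $i\neq j$ we have $\|a_i-a_j\|>\rho_i+\rho_j$. If $x$ and $x'$ lie in the $i$th and $j$th balls, it follows that
$$\|S(x)\|+\|S(x')\|\le2\lambda\big(\rho_i-\|x-a_i\|+\rho_j-\|x'-a_j\|\big)\le2\lambda\|x-x'\|.$$
In all other cases at most one term is involved. □

**Lemma 8.** *Let $H:\mathbb R^n\to\mathbb R^n$ be continuous, open, semialgebraic and positively homogeneous. Then $H^{-1}(0)=\{0\}$, and $H$ has nonzero Brouwer degree at $0$ on every ball about the origin.*

*Proof.* The finite fibres of $H$ have at most $N_0$ points for some $N_0$, and the values with infinite fibre form a set with empty interior [18]. If a fibre contained $N_0+1$ points, openness would give an open set of values with more than $N_0$ preimages. So all fibres are finite, and homogeneity gives $H^{-1}(0)=\{0\}$.

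By the Černavskii–Väisälä theorem [17], a continuous open map $\mathbb R^n\to\mathbb R^n$ with discrete fibres is sense–preserving or sense–reversing. In particular, its local degree never vanishes. □

We use two measures of smoothness. The first is the oscillation
$$\Delta(r)=\sup\{\|[u,v;f]-[u',v';f]\|:\ u,v,u',v'\in\mathbb B_r\}.$$
The second, for $f:\mathbb R^n\to\mathbb R^n$ Lipschitz near $x^*$, is the flatness
$$\omega(r)=\sup_{0<s\le r}\ \min_{P\in\mathbb R^{n\times n}}\ \frac1s\max_{\mathbb B_s}\|R_P\|.$$
Let $P_s$ attain the inner minimum.

A *blow–up* of $f$ is a locally uniform limit of $f_r(u)=(f(x^*+ru)-f(x^*))/r$ along a sequence $r\to0$. We have $\|f_r(u)-P_{Kr}u\|\le K\omega(Kr)$ for $\|u\|\le K$. Together with the Arzelà–Ascoli theorem, this shows that *$\omega(0+)=0$ if and only if all blow–ups are linear*. In that case the set $\mathcal T$ of blow–ups is the cluster set of the bounded family $(P_s)$ as $s\to0$. Hence $\mathcal T$ is compact and $\operatorname{dist}(P_s,\mathcal T)\to0$.

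Finally, we call $G:\mathbb R^n\rightrightarrows\mathbb R^n$ *structured* if one of the following holds:

($\mathcal S1$) Its graph is convex.

($\mathcal S2$) Its graph is a finite union of convex polyhedra.

($\mathcal S3$) It is maximal monotone and semialgebraic.

($\mathcal S4$) $(f+G)^{-1}$ has a single–valued Lipschitz localization around $(0,x^*)$.

## 3. Convergence Analysis

Our first result concerns Banach spaces and arbitrary maps $G$ with closed graph.

**Theorem 9.** *Let $[u,v;f]$ be defined and bounded by $\kappa$ for all $u,v$ in an open ball $V$ about $x^*$. For $p>0$ the following are equivalent.*

(i) $\Delta(r)=O(r^p)$ *as $r\to0$.*

(ii) *Method (2) has order $1+2p$ for every $G$ satisfying ($\mathcal H2$) and all calm nodes.*

(iii) *Method (2) has order $1+2p$ whenever ($\mathcal H0$), ($\mathcal H2$), ($\mathcal H3$) hold and $(f+G)^{-1}$ is single–valued.*

*The equivalence also holds with "$\Delta(0+)=0$" in* (i) *and "is superlinear" in* (ii) *and* (iii).

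*With $B=[x^*,x^*;f]$, condition* (i) *says that for some $\nu$*
$$\|[u,v;f]-B\|\le\nu(\|u-x^*\|^p+\|v-x^*\|^p)\tag{5}$$
*near $x^*$. In* (ii) *one can then obtain*
$$e_{k+1}\le Ce_k^{1+2p}\quad\text{for any }\ C>M^2\nu^2\eta(1+\eta),\qquad \eta=\alpha_1^p+\alpha_2^p.\tag{6}$$

Assumption ($\mathcal H1$) implies (5). The theorem also shows that the order $1+p$ of [13] corresponds exactly to $\Delta(r)=O(r^{p/2})$. For separated nodes, much less is needed.

**Theorem 10.** *Let $X=Y=\mathbb R^n$, let $f$ be $\kappa$–Lipschitz near $x^*$, and use the divided differences (3). The following are equivalent.*

(i) *Every blow–up of $f$ at $x^*$ is linear.*

(ii) *Method (2) is superlinear for every structured $G$ satisfying ($\mathcal H2$) and all separated nodes.*

(iii) *Method (2) is superlinear for every single–valued affine $G$ satisfying ($\mathcal H2$) and all separated nodes.*

*Under* (i), *the sequences in* (ii) *can be chosen with*
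$$e_{k+1}\le C\lambda_k^2\log(1/\lambda_k)\,e_k,\qquad\lambda_k=\omega(2\alpha e_k),\tag{7}$$
*where the right side is $0$ if $\lambda_k=0$. If $\omega(r)=O(r^p)$ with $p>0$, the method in* (ii) *has order $1+2p$.*

We prepare the proofs with three propositions. The first two show that the worst error factor of one iteration is governed by $\Delta^2$. The third solves the inclusions in (2) without differentiability.

**Proposition 11.** *In the setting of Theorem 9, assume $\Delta(0+)=0$, ($\mathcal H2$) and calm nodes. Let $M'>M$ and $\alpha=\max\{1,\alpha_1,\alpha_2\}$. For every $x_0$ near $x^*$ there are $y_0,x_1$ satisfying (2) with*
$$\|y_0-x^*\|\le M'\|R_{A_0}(x_0)\|,\qquad e_1\le M'\|R_{A_0}(y_0)\|\le\big(M'\Delta(\alpha e_0)\big)^2e_0.\tag{8}$$

*Proof of Proposition 11.* The map $R_B$ is $\Delta(r)$–Lipschitz on $\mathbb B_r$, and $L_B=f+G-R_B$. By Lemma 5(a), $L_B^{-1}$ is pseudo–Lipschitz with every modulus greater than $M$. Moreover $\|A_0-B\|\le\Delta(\alpha e_0)$, and for $z\in\mathbb B_{e_0}$
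$$\|R_{A_0}(z)\|=\|([x^*,z;f]-A_0)(z-x^*)\|\le\Delta(\alpha e_0)\|z-x^*\|.$$
For small $e_0$, Lemma 6 with $v=-R_{A_0}(x_0)$ gives $y_0\in\mathbb B_{e_0}$. With $v=-R_{A_0}(y_0)$ it then gives $x_1$. These points satisfy (8), and they satisfy (2) by (4). □

**Proposition 12.** *In the setting of Theorem 9, let $r_j\downarrow0$ and $\beta\ge1$ satisfy $0<\Delta(4r_j)\le\beta\Delta(r_j)$. Then there are $G,g_1,g_2$ as in* (iii), *a number $\theta>0$ and, along a subsequence, starting points with $e_0\in\{4r_j,16r_j\}$ for which $y_0,x_1$ are unique and*
$$e_1=\theta^2\Delta(r_j)^2r_j.$$

*Proof of Proposition 12.* Translating and moving a constant into $G$, we assume $x^*=0$ and $f(0)=0$. Put $\theta=1/(400\beta\kappa)$. Fix a large $j$ and write
$$r=r_j,\qquad D=\Delta(r),\qquad s=\theta Dr,\qquad s'=\theta Ds.$$
Since $0<D\le2\kappa$, we have $\beta\theta D\le1/40$.

Choose a unit vector $d$ and divided differences $A',A''$ with nodes in $\mathbb B_r$ such that $\|(A'-A'')d\|\ge D/2$. Let $q(t)=f(td)/t$. The set $\Gamma=q((0,4r])$ is connected.

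We claim that there are $\rho\in\{4r,16r\}$ and $A=[u,v;f]$, with $\|u\|,\|v\|\le\rho/4$, such that
$$\|Ad-q(\rho)\|\ge D/20,\qquad\|Ad-q(s)\|\ge D/20.\tag{9}$$
If $\operatorname{diam}\Gamma\le D/4$, take $\rho=4r$. One of $A',A''$ satisfies (9), since otherwise $D/2\le D/10+D/4$.

If $\operatorname{diam}\Gamma>D/4$, take $\rho=16r$. A connected set covered by two open balls of radius $D/20$ has diameter at most $D/5$. So some $q(t)$ with $t\le4r$ is at distance at least $D/20$ from both $q(\rho)$ and $q(s)$. Then $A=[0,td;f]$ satisfies (9), because $Ad=q(t)$. This proves the claim.

Set $a=\rho d$, $y=sd$, $b=s'd$ and $R=R_A$. By (9),
$$\|R(a)\|\ge Dr/5,\qquad\|R(y)\|\ge Ds/20.$$
For $z\in\mathbb B_{4r}$ we have $\|R(z)\|\le\Delta(4r)\|z\|\le\beta D\|z\|$. Hence $\|R(y)\|\le Dr/40$ and $\|R(b)\|\le Ds/40$. The vectors $w=R(y)-R(a)$ and $w'=R(b)-R(y)$ therefore satisfy
$$\|w\|\ge7Dr/40,\qquad Ds/40\le\|w'\|\le\|w\|/4.$$
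In particular, $\|y\|\le40\theta\|w\|$ and $\|b\|\le40\theta\|w'\|$.

Now restore the index $j$. The vectors $a_j,w_j,w_j'$ are nonzero and tend to $0$. After passing to a subsequence, the norms decrease by a factor of at least $4$ along each of the lists $a_1,a_2,\dots$ and $w_1,w_1',w_2,w_2',\dots$. Lemma 7 gives $\frac12$–Lipschitz nodes and an $80\theta$–Lipschitz map $S:Y\to V$, all vanishing at $0$, with
$$g_1(a_j)=u_j,\qquad g_2(a_j)=v_j,\qquad S(w_j)=y_j,\qquad S(w_j')=b_j.$$

Define $G=S^{-1}-f$. Its graph is closed, $(f+G)^{-1}=S$, and $M=80\theta$ satisfies $2M\kappa<1$. Start (2) at $a_j$. By (4), each of the two inclusions reads $x=S(R(x)-R(z))$. This equation has at most one solution, since $S$ takes values in $V$ and $R$ is $2\kappa$–Lipschitz there. For $z=a_j$ the solution is $y_j$, and for $z=y_j$ it is $b_j$. Finally, $\|b_j\|=\theta^2\Delta(r_j)^2r_j$. □

**Proposition 13.** *In the setting of Theorem 10, assume* (i) *and ($\mathcal H2$), and let $G$ be structured. There are $N\ge1$ and $\varepsilon>0$ such that $L_A^{-1}(v)$ meets $\mathbb B_t$ whenever*
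$$\operatorname{dist}(A,\mathcal T)\le\varepsilon,\qquad0<t\le\varepsilon,\qquad\|v\|+\max_{\mathbb B_t}\|R_A\|\le t/N.\tag{10}$$
*Under ($\mathcal S3$) there is also $\varrho>0$ such that (10) implies $L_A^{-1}(v)\cap\mathbb B_\varrho\subset\mathbb B_t$.*

*Proof of Proposition 13.* Under ($\mathcal S4$), let $S$ be the localization and let $N\geq1$ bound its Lipschitz constant. The continuous map $x\mapsto S(v+R_A(x))$ sends $\mathbb B_t$ into itself. Brouwer's theorem gives a fixed point, and this point lies in $L_A^{-1}(v)$.

In the other cases it suffices, by compactness of $\mathcal T$, to treat $A$ near a fixed $B=\lim f_{r_j}\in\mathcal T$.

*Step 1: the blow–up of $G$.* As $r\downarrow0$, the sets $r^{-1}(\operatorname{gph}G-(x^*,-f(x^*)))$ converge in the Painlevé–Kuratowski sense to the graph of a map $G'$. Under ($\mathcal S1$) they increase. Under ($\mathcal S2$) they coincide with a fixed cone on larger and larger balls.

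Under ($\mathcal S3$), Minty's theorem says that $J=(I+G)^{-1}$ is nonexpansive on $\mathbb R^n$ and $\operatorname{gph}G=\{(J(z),z-J(z)):z\in\mathbb R^n\}$. Put
$$J_0(\zeta)=J(x^*-f(x^*)+\zeta)-x^*,$$
so that $J_0(0)=0$. Bounded semialgebraic functions of one variable have one–sided limits. Thus $J'(\zeta)=\lim_{r\downarrow0}J_0(r\zeta)/r$ exists, and the limit is locally uniform. The map $J'$ is nonexpansive, semialgebraic and positively homogeneous, and $\operatorname{gph}G'=\{(J'(\zeta),\zeta-J'(\zeta)):\zeta\in\mathbb R^n\}$.

*Step 2: the Aubin property passes to the limit.* Let $w\in(B+G')(u)$ and $w'\in\mathbb R^n$. We show that there is $u'$ with
$$w'\in(B+G')(u'),\qquad\|u'-u\|\le M\|w'-w\|.\tag{11}$$
By Step 1 and $f_{r_j}\to B$, there are $(u_j,w_j)\to(u,w)$ with $r_jw_j\in(f+G)(x^*+r_ju_j)$. For large $j$, ($\mathcal H2$) gives $u_j'$ with
$$r_jw'\in(f+G)(x^*+r_ju_j'),\qquad\|u_j'-u_j\|\le M\|w'-w_j\|.$$
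Any cluster point of $(u_j')$ satisfies (11). In particular, $B+G'$ is onto.

*Step 3: cases ($\mathcal S1$) and ($\mathcal S2$).* Under ($\mathcal S1$) the range of $L_B$ is convex. If $0$ were not interior to it, a nonzero linear functional would be nonnegative on it, and hence on the range of $B+G'$. This contradicts Step 2. So $L_B^{-1}$ is pseudo–Lipschitz by Lemma 5(b).

Under ($\mathcal S2$), the graph of $L_B$ near $(x^*,0)$ is a translate of that of $B+G'$. So $L_B^{-1}$ is pseudo–Lipschitz by (11). In both cases Lemma 6 gives the assertion.

*Step 4: case ($\mathcal S3$).* Define
$$H(\zeta)=\zeta+(B-I)J'(\zeta),\qquad\Phi_A(\zeta)=\zeta+(A-I)J_0(\zeta).$$
Given $\zeta$ and $w'$, apply (11) to $u=J'(\zeta)$ and $w=H(\zeta)$. The point $\zeta'=w'+(I-B)u'$ satisfies
$$H(\zeta')=w',\qquad\|\zeta'-\zeta\|\le(1+M\|I-B\|)\|w'-w\|.$$
Thus $H$ is open. By Lemma 8 it has nonzero degree, and $\|H(\zeta)\|\ge\mu\|\zeta\|$ for some $\mu>0$.

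We have $\Phi_A-H=(A-B)J_0+(B-I)(J_0-J')$. Hence, for $A$ near $B$ and small $\zeta$,
$$\|\Phi_A(\zeta)-H(\zeta)\|\le\mu\|\zeta\|/2.\tag{12}$$
If $t$ is small and $\|v\|\le\mu t/3$, the linear homotopy from $H$ to $\Phi_A-v$ has no zero on $\|\zeta\|=t$. So $\Phi_A(\zeta)=v$ for some $\|\zeta\|<t$. Then $x=x^*+J_0(\zeta)$ lies in $L_A^{-1}(v)\cap\mathbb B_t$.

Conversely, every $x\in L_A^{-1}(v)$ equals $x^*+J_0(\zeta)$, where $\zeta=v+(I-A)(x-x^*)$ and $\Phi_A(\zeta)=v$. If $x\in\mathbb B_\varrho$ and $\varrho,t$ are small, (12) applies to this $\zeta$. It gives $\|x-x^*\|\le\|\zeta\|\le2\|v\|/\mu\le t$. □

*Proof of Theorem 9.* Assume (i), in either form. Choose $\delta$ so small that Proposition 11 applies on $\mathbb B_\delta$ and $M'\Delta(\alpha\delta)\le1/2$. Induction using (8) gives (ii). Under (5), the estimates in (8) yield
$$\|y_k-x^*\|\le M'\nu(1+\eta)e_k^{1+p},$$
$$e_{k+1}\le M'\nu\big(\eta e_k^p+\|y_k-x^*\|^p\big)\|y_k-x^*\|.$$
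Since $\|y_k-x^*\|^p=O(e_k^{p+p^2})$, we obtain (6) by taking $M'$ close to $M$ and $\delta$ small. Clearly (ii) implies (iii).

Suppose $\Delta(r)\neq O(r^p)$. By monotonicity of $\Delta$, the numbers $c_i=4^{ip}\Delta(4^{-i})$, defined for large $i$, are unbounded. Along the indices at which they reach a new maximum, $c_i\to\infty$ and $\Delta(4\cdot4^{-i})\le4^p\Delta(4^{-i})$. Proposition 12 gives starting points tending to $x^*$ with
$$e_1/e_0^{1+2p}\ge\theta^2c_i^2/16^{1+2p}\to\infty.$$
So (iii) fails.

If $\Delta(0+)>0$, apply Proposition 12 to any $r_j\downarrow0$ with $\beta=2\kappa/\Delta(0+)$. Then $e_1/e_0\ge\theta^2\Delta(0+)^2/16$, so the method is not superlinear. □

*Proof of Theorem 10.* Assume (i). Let $e=e_k>0$ be small, and put $s=2\alpha e$ and $A=A_k$. All points used in (3) lie in $\mathbb B_s$. By separation, each column of $A-P_s$ has norm at most $2s\omega(s)\alpha/e$. Hence
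$$\|A-P_s\|\le4\sqrt n\,\alpha^2\omega(s),$$
and $\operatorname{dist}(A,\mathcal T)\to0$ as $e\to0$.

For $r/2\le t\le r$, comparing $P_r$ and $P_t$ on $\mathbb B_t$ gives $\|P_r-P_t\|\le3\omega(r)$. Summing over successive halvings, we get for $0<t\le s$
$$\max_{\mathbb B_t}\|R_A\|\le\big(\omega(t)+\|P_t-A\|\big)t\le c_0\,t\sum_{0\le i\le\log_2(s/t)}\omega(2^{-i}s),\tag{13}$$
where $c_0$ depends only on $n$ and $\alpha$.

If $\omega(s)=0$, take $y_k=x_{k+1}=x^*$. Otherwise put $\lambda=\omega(s)$ and $\ell=\log(1/\lambda)$. To treat the case $\omega(r)\le\nu r^p$, put instead $\lambda=\nu s^p$ and $\ell=1$. With either choice, (13) gives a constant $c\ge1$, independent of $e$, such that
$$\|R_A(x_k)\|\le c\lambda e,\qquad\max_{\mathbb B_t}\|R_A\|\le c\lambda\ell t\quad(\lambda^2e\le t\le e).$$

For small $e$ we have $\ell\geq1$ and $2Nc\lambda\ell\le1/2$. Set
$$t_1=2Nc\lambda e,\qquad t_2=2Nc\lambda\ell\,t_1.$$
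Both numbers lie in $[\lambda^2e,e/2]$, so $\max_{\mathbb B_{t_i}}\|R_A\|\le t_i/(2N)$. Since $\|R_A(x_k)\|\le t_1/(2N)$, Proposition 13 and (4) give $y_k\in\mathbb B_{t_1}$. Then $\|R_A(y_k)\|\le t_2/(2N)$, and they give $x_{k+1}\in\mathbb B_{t_2}$. Thus
$$e_{k+1}\le(2Nc)^2\lambda^2\ell\,e_k\le e_k/2.$$
Induction proves (ii), (7) and the statement on the order. Affine maps satisfy ($\mathcal S1$), so (ii) implies (iii).

Now suppose that (i) fails. Normalize $x^*=0$ and $f(0)=0$, and let $\phi=\lim f_{r_j}$ be nonlinear. The matrices $[u,u+t\mathbf 1;\phi]$, with $u\in\mathbb R^n$ and $t>0$, are not all equal, since otherwise $\nabla\phi$ would be constant almost everywhere. At most one matrix agrees with $\phi$ on a neighborhood of $0$. So we can fix $A=[u,u+t\mathbf 1;\phi]$ that differs from $\phi$ at points arbitrarily close to $0$.

Choose $a$ with $w=Aa-\phi(a)\ne0$. Then choose $y$ with $Ay\ne\phi(y)$ and $\mu=\|w\|/\|y\|>\kappa+\|A\|$. Let $Q$ be orthogonal with $\mu Qy=w$, and put
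$$G=\mu Q-A,\qquad g_1(x)=\frac{\|x\|}{\|a\|}\,u,\qquad g_2(x)=\frac{\|x\|}{\|a\|}\,(u+t\mathbf 1).$$
These nodes are separated, and $f+G=\mu Q+(f-A)$ satisfies ($\mathcal H2$) by Lemma 5(a).

For $x_0=r_ja$ we have $A_0=[u,u+t\mathbf 1;f_{r_j}]\to A$, so $A_0+G\to\mu Q$. For large $j$ the points $y_0,x_1$ are therefore unique, and
$$y_0/r_j\to(\mu Q)^{-1}w=y,\qquad x_1/r_j\to(\mu Q)^{-1}(Ay-\phi(y))\ne0.$$
So (iii) fails. □

**Remark 14.** The exponent in (6) is sharp, and so is the constant when $\alpha_2=0$ and $p\le1$. On $\mathbb R$ take $f(x)=|x|^{1+p}$, $G(x)=\{x\}$, $g_1(x)=-\alpha_1x$ with $\alpha_1>0$, and $g_2=0$. Every $M>1$ is admissible, and for $p\leq1$ condition (5) holds with $\nu=1$. As $x_0\downarrow0$,
$$A_0=-\eta x_0^p,\qquad y_0\sim-(1+\eta)x_0^{1+p},\qquad x_1\sim\eta(1+\eta)x_0^{1+2p}.$$

**Remark 15.** The logarithm in (7) cannot be removed. Near $0$ let
$$f(x)=x\big(2+\sin\log\log(1/|x|)\big),\qquad f(0)=0,$$
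with $G\equiv\{0\}$, $g_1(x)=x/2$ and $g_2=0$. This $f$ is bi–Lipschitz near $0$ and has no one–sided derivative there, while $\omega(r)\le1/\log(1/r)$. For $x_0=\exp(-\tau)$ with $\tau=\exp(2\pi j)\to\infty$, we find
$$A_0-2\sim\frac{\log2}{\tau},\qquad y_0\sim\frac{\log2}{2\tau}\,x_0,\qquad|x_1|\sim\frac{\log2\,\log\tau}{4\tau^2}\,x_0.$$

The function $f(x)=x+\frac12x^2\sin(1/x)$, with $G\equiv\{0\}$, also distinguishes the two theorems. It has $\Delta(0+)>0$ and $\omega(r)=O(r)$, so separated nodes still give order three.

**Remark 16.** The word "structured" cannot be deleted from Theorem 10, even if $\omega(r)=O(r)$. Identify $\mathbb R^2$ with $\mathbb C$ and let $\chi(t)=\min\{1,(2-t)_+\}$. We adapt a classical map without continuous selections [4]. Let $\Sigma(\zeta)$ be the unit circle for $|\zeta|\le1/2$, and otherwise let
$$\Sigma(\zeta)=\{-e^{i\vartheta}\zeta/|\zeta|:\ |\vartheta|\le\pi\chi(2|\zeta|)\}.$$
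This map is Lipschitz in the Hausdorff metric, and $\Sigma(\zeta)=\{-\zeta\}$ for $|\zeta|=1$.

With $t_1=1/100$ and $t_{j+1}=t_j^5$, define
$$f(x)=\sum_j\Big[(x-t_j^2)\,\chi\big(|x-t_j^2|/t_j^4\big)-t_j^2\,\chi\big(|x-t_j|/t_j^2\big)\Big].$$
The supports are disjoint, $f$ is Lipschitz, and $|f(x)|\le2|x|^2$. Put
$$S(v)=\chi\big(8|v-t_j^2|/t_j^2\big)\Big(t_j^2+t_j^4\,\Sigma\big((v-t_j^2)/t_j^4\big)\Big)\quad\text{if }|v-t_j^2|\le t_j^2/4,$$
and $S(v)=\{0\}$ elsewhere. Then $S$ is compact–valued and Lipschitz, so $G=S^{-1}-f$ has closed graph and satisfies ($\mathcal H2$) at $x^*=0$. Every $y\in S(v)$ satisfies $|y|\le2\min\{|v|,t_1^2\}$.

Take the separated nodes $g_1=0$ and $g_2(x)=|x|\mathbf 1/4$, and start at $x_0=t_j$. Then $A_0=0$, and the first inclusion reads $y\in S(t_j^2+f(y))$. A solution would satisfy $|y|\le2t_j^2+4|y|^2$ and $|y|\le 2t_1^2$. Hence $|y|\le3t_j^2$ and $|f(y)|\le t_j^2/8$. It follows that $y=t_j^2+t_j^4\zeta$ with $|\zeta|=1$ and $\zeta\in\Sigma(f(y)/t_j^4)$. But then $f(y)=t_j^4\zeta$, so $\zeta=-\zeta$, which is impossible. Thus $y_0$ does not exist.

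**Illustrative Example.** Let $K\subset\mathbb R^n$ be closed, convex and semialgebraic, for instance a second–order or semidefinite cone. The problem
$$x\in K,\qquad\langle f(x),z-x\rangle\ge0\quad\text{for all }z\in K$$
is (1) with $G$ the normal cone map of $K$. Here ($\mathcal S3$) holds, and $J$ is the projection onto $K$.

Assume ($\mathcal H2$), and let $f$ be Lipschitz and of Sobolev class $W^{2,n}$ near $x^*$. By Poincaré's inequality, the mean oscillation of $\nabla f$ on $\mathbb B_r$ is at most $c\|\nabla^2f\|_{L^n(\mathbb B_r)}$, which tends to $0$. So every blow–up has constant gradient and is linear. Choose
$$g_1(x)=x,\qquad g_2(x)=x+\sigma(x)\mathbf 1,\qquad\sigma(x)=\|x-J(x-f(x))\|.$$

These nodes are separated. First, $\sigma(x)\le(2+\kappa)\|x-x^*\|$. Second, if $\sigma(x)/\|x-x^*\|\to0$ along a sequence $x\to x^*$, a blow–up gives $B\in\mathcal T$ and a unit vector $u=J'(u-Bu)$. Then $H(u-Bu)=0$ in the notation of Step 4. This forces $u=J'(0)=0$, a contradiction.

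Now let $y_k$ be a solution of the first inclusion nearest to $x_k$, and let $x_{k+1}$ be a solution of the second nearest to $y_k$. For small $e_k$ these points lie in $\mathbb B_\varrho$, so the last assertion of Proposition 13 places them in $\mathbb B_{t_1}$ and $\mathbb B_{t_2}$. This algorithm uses neither derivatives nor knowledge of $x^*$, and it converges superlinearly, with the bound (7), from every starting point near $x^*$.
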